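\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{An Elementary Convergence Proof for the Output Based\\
Adaptive Distributed Output Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observer of Cai and Huang lets every follower recover the output of a
linear leader over a fixed digraph with a spanning tree rooted at the leader,
provided two coupling gains exceed explicit thresholds. Its convergence proof,
however, draws on the continuity theory of maximal solutions of Riccati
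equations, on three lemmas from earlier multiagent papers, and on
input-to-state stability. In this note, we prove the whole theorem from one
scalar identity and one quadratic Lyapunov function. The only fact borrowed
from Riccati theory is the existence of the solutions that define the observer.
Moreover, the same argument gives exponential convergence and halves the
threshold for the output coupling gain.
\end{abstract}

\section{Introduction}

Distributed observers supply the followers of a multiagent system with
estimates of a leader that most of them cannot measure \cite{sh12}. The
adaptive version in \cite{clhh17} passes the leader's system matrix through the
network as well, so that only the children of the leader have to know it. Cai
and Huang \cite{ch20} then designed an adaptive observer driven by the leader's
output alone. Each follower estimates the minimal polynomial of the leader's
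system matrix, forms the companion matrix of its estimate, and obtains its gain
from an algebraic Riccati equation. Their main result, Theorem 3.1 of
\cite{ch20}, says that all estimation errors tend to zero when the graph has a
spanning tree rooted at the leader and two coupling gains are large enough.

The proof in \cite{ch20} depends on a good deal of outside material. The gains
are shown to converge by means of a continuity theorem for maximal Hermitian
solutions of Riccati equations \cite[Theorem 11.2.1]{lr95}. The limiting error
matrix is shown to be Hurwitz by a lemma extracted from \cite{shh13}. The
remaining steps use two lemmas of \cite{clhh17}, two applications of
input-to-state stability, and the asymptotic gain property \cite{sw96}. We know
of no simpler proof in the literature.\footnote{We have not been able to
compare with the monograph \cite{csh22}, which also treats adaptive distributed
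observers.}

In this note, we give a proof that needs none of these results. The main
observation is that two Riccati equations become scalar equations when they are
evaluated at a generalized eigenvector of their two solutions. The difference
of the scalar equations factors, and the factorization bounds the distance
between the solutions. A standard Lyapunov computation then finishes the proof.
Under the hypotheses of \cite{ch20}, and in fact with half of its threshold for
the output coupling gain, all errors decay exponentially. The sources of the
ideas we use are given in Remarks \ref{rric} and \ref{rlyap}.

Section \ref{spre} fixes notation and proves the Riccati estimate. The observer
and its convergence proof occupy Section \ref{smain}. Section \ref{sex} tests
the two thresholds on a scalar leader, and Section \ref{scon} closes the note.

\section{Notation and Mathematical Preliminaries}\label{spre}

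\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
$\otimes$ for the Kronecker product, and $\col(\cdot)$ for vertical stacking.
The largest and the smallest real part of an eigenvalue of $A$ are
$\bar{\delta}_A$ and $\underline{\delta}_A$. Recall that $\|e^{At}\|=O(e^{rt})$
as $t\to\infty$ for each $r>\bar{\delta}_A$. For real symmetric matrices,
$X>Y$ means that $X-Y$ is positive definite. A function of $t\geq0$
\emph{decays exponentially} if its norm is $O(e^{-rt})$ for some $r>0$. The
constants implied by $O(\cdot)$ may depend on initial conditions.

\subsection{Preliminaries}

For $A\in\mathbb{R}^{m\times m}$ and $C\in\mathbb{R}^{p\times m}$ with $(C,A)$
observable, it is classical \cite{k60,lr95} that the equation
\begin{equation}\label{are}
  AP+PA^T-PC^TCP+I_m=0
\end{equation}
has a real symmetric solution $P>0$. As in \cite{ch20}, this fact is needed to
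define the observer, and we make no other use of it. Our only lemma compares
two such solutions.

\begin{Lemma}\label{lric}
Let $P_0>0$ and $P_1>0$ solve \eqref{are} with $A=A_0$ and $A=A_1$,
respectively, and with the same $C$. If
$\varepsilon=2\|P_0\|\,\|A_1-A_0\|<1$, then
\begin{equation}\label{bound}
  \|P_1-P_0\|\leq\frac{\varepsilon}{1-\varepsilon}\,\|P_0\|.
\end{equation}
In particular, the positive definite solution of \eqref{are} is unique.
\end{Lemma}

\begin{Proof}
Let $\lambda$ be an eigenvalue of $X=P_0^{-1/2}P_1P_0^{-1/2}>0$. Then
$\lambda>0$ and, since $X$ is similar to $P_0^{-1}P_1$, there is a real unit
vector $x$ with $P_1x=\lambda P_0x$. Put $z=P_0x$. Multiply both Riccati
equations by $x^T$ on the left and by $x$ on the right, and divide the second
by $\lambda$:
\[
  2x^TA_0z=\|Cz\|^2-1,\qquad 2x^TA_1z=\lambda\|Cz\|^2-\lambda^{-1}.
\]
Subtraction gives
\begin{equation}\label{key}
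  2x^T(A_1-A_0)z=(1-\lambda^{-1})\,(1+\lambda\|Cz\|^2).
\end{equation}
The left side has modulus at most $\varepsilon$, and the last factor is at
least $1$. Hence $|1-\lambda^{-1}|\leq\varepsilon$, and so
$|\lambda-1|\leq\varepsilon\lambda\leq\varepsilon/(1-\varepsilon)$. As $X$ is
symmetric, $\|X-I_m\|\leq\varepsilon/(1-\varepsilon)$. Now \eqref{bound}
follows from $P_1-P_0=P_0^{1/2}(X-I_m)P_0^{1/2}$. Uniqueness is the case
$A_1=A_0$.
\end{Proof}

\begin{Remark}\label{rric}
Regular dependence of $P$ on $A$ is well known; see \cite{d84,kh90,lr95}. The
usual short route, due to Delchamps \cite{d84}, shows that $A-PC^TC$ is
Hurwitz, inverts the associated Lyapunov operator, applies the implicit
function theorem, and identifies the resulting branch through a uniqueness
theorem. Identity \eqref{key} takes the place of all four steps. The closest
idea known to us is the contraction of Riccati flows in Thompson's metric,
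which compares $P_0$ and $P_1$ through the eigenvalues of $P_0^{-1}P_1$. See
Gaubert and Qu \cite{gq14}, who also describe the earlier results of Liverani
and Wojtkowski and of Lawson and Lim. Our choice of $x$ is a static counterpart
of the test functionals in \cite[Section 3]{gq14}.
\end{Remark}

We turn to the multiagent system. The leader is
\begin{equation}\label{leader}
  \dot v_0=S_0v_0,\qquad y_0=C_0v_0,
\end{equation}
with state $v_0\in\mathbb{R}^q$, output $y_0\in\mathbb{R}^p$, and arbitrary
constant real matrices $S_0$ and $C_0$. It is node $0$ of a fixed digraph
$\bar{\mathcal{G}}$ whose other nodes $1,\dots,N$ are the followers. The weight
$a_{ij}$ is positive if there is an edge from $j$ to $i\neq j$, and is zero
otherwise. Define $H=[h_{ij}]\in\mathbb{R}^{N\times N}$ by
$h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$. For any vectors
$x_0,\dots,x_N$ of equal size,
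\begin{equation}\label{lap}
  \sum_{j=0}^Na_{ij}(x_j-x_i)=-\sum_{j=1}^Nh_{ij}(x_j-x_0),\qquad i=1,\dots,N.
\end{equation}

\begin{Assumption}\label{ass}
Every follower can be reached from node $0$ along a directed path; that is,
$\bar{\mathcal{G}}$ has a spanning tree rooted at the leader.
\end{Assumption}

\begin{Remark}
Assumption \ref{ass} is known to imply $\underline{\delta}_H>0$
\cite{hh07,sh12}. For completeness, here is the classical diagonal dominance
argument. Suppose that $Hx=\lambda x$ with $x\neq0$ and $\Re(\lambda)\leq0$,
and set $x_0=0$. If $|x_i|$ is maximal, then
$h_{ii}|x_i|\leq|(h_{ii}-\lambda)x_i|\leq\sum_{j=0}^Na_{ij}|x_j|$, so $|x_j|$
is maximal whenever $a_{ij}>0$. Tracing a path back to the leader makes $|x_0|$
maximal, a contradiction.
\end{Remark}

\section{Main Result}\label{smain}

We first recall the observer of \cite{ch20}. Let
$s^n+\alpha_{0,1}s^{n-1}+\dots+\alpha_{0,n}$ be the minimal polynomial of
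$S_0$, and let $\alpha_0=\col(\alpha_{0,1},\dots,\alpha_{0,n})$. Follower $i$
holds an estimate $\alpha_i\in\mathbb{R}^n$ of $\alpha_0$. For $i=0,\dots,N$,
put
\[
  \cS_i=\left(\begin{array}{c|c}
     0 & I_{n-1}\\ \hline
     -\alpha_{i,n} & -\alpha_{i,n-1}\ \cdots\ -\alpha_{i,1}
  \end{array}\right)\otimes I_p,
  \qquad
  \cC_0=(1\ \ 0\ \cdots\ 0)\otimes I_p.
\]
Since $y_0^{(k)}=C_0S_0^kv_0$ and $S_0$ satisfies its minimal polynomial, the
vector $\zeta_0=\col(y_0,\dot y_0,\dots,y_0^{(n-1)})$ is a fixed linear
function of $v_0$ and obeys
\begin{equation}\label{zeta0}
  \dot\zeta_0=\cS_0\zeta_0,\qquad y_0=\cC_0\zeta_0.
\end{equation}
Whatever the value of $\alpha_i$, the pair $(\cC_0,\cS_i)$ is observable,
because $\col(\cC_0,\cC_0\cS_i,\dots,\cC_0\cS_i^{n-1})=I_{pn}$. Thus, with
$R=\cC_0^T\cC_0$, there is exactly one $\cP_i>0$ such that
\begin{equation}\label{arei}
  \cS_i\cP_i+\cP_i\cS_i^T-\cP_iR\cP_i+I_{pn}=0,\qquad i=0,\dots,N.
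\end{equation}
Given gains $\mu_\alpha,\mu_\zeta>0$, follower $i=1,\dots,N$ runs
\begin{subequations}\label{obs}
\begin{align}
  \dot\alpha_i&=\mu_\alpha\sum_{j=0}^Na_{ij}(\alpha_j-\alpha_i),\label{obs1}\\
  \dot\zeta_i&=\cS_i\zeta_i+\mu_\zeta\cP_i\cC_0^T\sum_{j=0}^Na_{ij}(y_j-y_i),
  \qquad y_i=\cC_0\zeta_i.\label{obs2}
\end{align}
\end{subequations}
A tilde marks the difference from the leader's quantity, so that
$\tilde\alpha_i=\alpha_i-\alpha_0$, $\tilde{\cP}_i=\cP_i-\cP_0$, and so on. We
also write $\tilde\alpha=\col(\tilde\alpha_1,\dots,\tilde\alpha_N)$ and
$\tilde\zeta=\col(\tilde\zeta_1,\dots,\tilde\zeta_N)$.

\begin{Theorem}\label{main}
Let Assumption \ref{ass} hold, and let the positive gains in \eqref{obs}
satisfy
\begin{equation}\label{gains}
  \mu_\alpha>\bar{\delta}_{S_0}\,\underline{\delta}_H^{-1},\qquad
  \mu_\zeta>\tfrac12\,\underline{\delta}_H^{-1}.
\end{equation}
Then, from arbitrary initial values $v_0(0)$, $\alpha_i(0)$, $\zeta_i(0)$, the
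solution of \eqref{leader} and \eqref{obs} exists on $[0,\infty)$, and the
errors $\tilde\alpha_i$, $\tilde{\cS}_i$, $\tilde{\cP}_i$, $\tilde\zeta_i$,
$\tilde y_i$, $i=1,\dots,N$, all decay exponentially.
\end{Theorem}

\begin{Proof}
Choose $r_1,r_2$ with
$\max\{0,\bar{\delta}_{S_0}\}<r_1<r_2<\mu_\alpha\underline{\delta}_H$. By
\eqref{lap}, equation \eqref{obs1} reads
$\dot{\tilde\alpha}=-\mu_\alpha(H\otimes I_n)\tilde\alpha$. This system and
\eqref{leader} are linear and time-invariant, so their solutions exist for all
$t\geq0$, and
\[
  \|\tilde{\cS}_i\|=\|\tilde\alpha_i\|=O(e^{-r_2t}),\qquad
  \|\zeta_0\|=O(e^{r_1t}).
\]
Lemma \ref{lric}, applied to $\cS_0$ and $\cS_i(t)$ for large $t$, gives
$\|\tilde{\cP}_i\|=O(e^{-r_2t})$. Applied to $\cS_i(t)$ and $\cS_i(t')$ with
$t'\to t$, it shows that $\cP_i$ is continuous in time.

Next, by \eqref{lap} and \eqref{zeta0}, equation \eqref{obs2} is equivalent to
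\begin{equation}\label{err}
  \dot{\tilde\zeta}_i=\cS_i\tilde\zeta_i
  -\mu_\zeta\cP_iR\sum_{j=1}^Nh_{ij}\tilde\zeta_j+\tilde{\cS}_i\zeta_0.
\end{equation}
Stack these equations as $\dot{\tilde\zeta}=\Phi(t)\tilde\zeta+g(t)$, where
$g=\col(\tilde{\cS}_1\zeta_0,\dots,\tilde{\cS}_N\zeta_0)$. This is a linear
system with continuous coefficients, so its solution exists on $[0,\infty)$.
The estimates above give
\[
  \|g(t)\|=O(e^{-(r_2-r_1)t}),\qquad
  \Phi(t)\to\Phi_\infty=I_N\otimes\cS_0-\mu_\zeta H\otimes\cP_0R.
\]

We now construct the Lyapunov function. By \eqref{gains}, the matrix
$B=\frac12I_N-\mu_\zeta H$ is Hurwitz, so
$W=\int_0^\infty e^{B^T\tau}e^{B\tau}d\tau>0$ satisfies $WB+B^TW=-I_N$. Let
$Q=\cP_0^{-1}$. The equation for $W$, and \eqref{arei} for $i=0$ multiplied by
$Q$ on both sides, read
\[
  \mu_\zeta(WH+H^TW)=W+I_N,\qquad Q\cS_0+\cS_0^TQ=R-Q^2.
\]
Hence $M=W\otimes Q>0$ satisfies
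\begin{equation}\label{lyap}
  M\Phi_\infty+\Phi_\infty^TM=W\otimes(R-Q^2)-(W+I_N)\otimes R
  =-W\otimes Q^2-I_N\otimes R<0.
\end{equation}
Fix $c\in(0,r_2-r_1)$ so small that $M\Phi_\infty+\Phi_\infty^TM<-2cM$. Being
strict, this inequality also holds with $\Phi(t)$ in place of $\Phi_\infty$ for
all large $t$. For those $t$, the function $V=\tilde\zeta^TM\tilde\zeta$ obeys
\begin{equation}\label{vdot}
  \dot V\leq-2cV+2\tilde\zeta^TMg\leq-cV+c^{-1}g^TMg.
\end{equation}
So the derivative of $e^{ct}V$ is eventually at most $c^{-1}e^{ct}g^TMg$, which
is integrable on $[0,\infty)$. Therefore $V=O(e^{-ct})$, and both
$\tilde\zeta_i$ and $\tilde y_i=\cC_0\tilde\zeta_i$ decay exponentially.
\end{Proof}

\begin{Remark}
Theorem \ref{main} contains Theorem 3.1 of \cite{ch20}. That theorem has the
same leader, graph, observer and conditions on $\mu_\alpha$, requires
$\mu_\zeta>\underline{\delta}_H^{-1}$, and asserts global existence and
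convergence of the same five errors. (Two of its limits are printed with
$t\to0$; its proof shows that $t\to\infty$ is meant.)
\end{Remark}

\begin{Remark}\label{rlyap}
We follow \cite{ch20} in treating first the coefficients, then the gains, and
then the state error. The Lyapunov step combines familiar devices. That Riccati
gains stabilize matrices of the form $\Phi_\infty$ is shown in
\cite{t08,zld11,shh13}, and for constant, known system matrices the factor
$1/2$ appears in \cite{zld11}. Lyapunov functions of Kronecker product form go
back at least to \cite{wc95}. Inequality \eqref{vdot} is the textbook estimate
for perturbed systems \cite[Chapter 9]{k02}; compare \cite[Lemma 1]{clhh17}.
Because $M$ is written down directly, there is no need to triangularize $H$, or
to prove boundedness of $\tilde\zeta$ before proving its convergence. Table
\ref{tab} sets the two proofs side by side.
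\end{Remark}

\begin{table}[ht]
\centering
\caption{What each step of the two proofs rests on.}\label{tab}
\smallskip
\small
\begin{tabular}{|l|p{6.3cm}|l|}
\hline
step & proof in \cite{ch20} & this note\\ \hline
$\tilde\alpha_i\to0$ & convergence lemma for the state based observer
  \cite{clhh17} & matrix exponential\\ \hline
$\tilde{\cP}_i\to0$ & uniqueness, and continuity of maximal Hermitian solutions
  \cite{lr95} & identity \eqref{key}\\ \hline
stability of $\Phi_\infty$ & Hurwitz lemma from \cite{shh13}
  & identity \eqref{lyap}\\ \hline
$\tilde\zeta_i\to0$ & perturbation lemma \cite{clhh17}, input-to-state
  stability (twice), asymptotic gain \cite{sw96}
  & inequality \eqref{vdot}\\ \hline
\end{tabular}
\end{table}

\section{Example}\label{sex}

A scalar leader shows that neither threshold in \eqref{gains} can be lowered by
a constant factor in a statement covering all leaders. Take $N=1$, $a_{10}=1$,
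$S_0=\sigma>0$, $C_0=1$ and $v_0(0)=1$. Then $\underline{\delta}_H=1$,
$\cS_0=\sigma$ and $\cP_1=\cS_1+\sqrt{\cS_1^2+1}$, and \eqref{err} becomes
\begin{equation}\label{scalar}
  \dot{\tilde y}_1=(\cS_1-\mu_\zeta\cP_1)\,\tilde y_1
  +\tilde{\cS}_1(0)\,e^{(\sigma-\mu_\alpha)t}.
\end{equation}

First, let $0<\mu_\zeta<1/2$. Choose $\sigma>\mu_\zeta/(1-2\mu_\zeta)$,
$\tilde{\cS}_1(0)=0$ and $\tilde y_1(0)\neq0$. The forcing term in
\eqref{scalar} vanishes, and the coefficient of $\tilde y_1$ is a constant no
smaller than $(1-2\mu_\zeta)\sigma-\mu_\zeta>0$. So $\tilde y_1$ diverges, for
every $\mu_\alpha>0$.

Second, let $0<\mu_\alpha\leq\sigma$ and $\tilde{\cS}_1(0)=1$. The forcing term
is now at least $1$, and the coefficient of $\tilde y_1$ is bounded. If
$\tilde y_1$ tended to zero, then $\dot{\tilde y}_1\geq1/2$ would hold for all
large $t$, which is absurd. So convergence fails, for every $\mu_\zeta>0$.

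\section{Conclusion}\label{scon}

The convergence theorem of Cai and Huang follows from the scalar identity
\eqref{key} and the Lyapunov function
$\tilde\zeta^T(W\otimes\cP_0^{-1})\tilde\zeta$. Once the observer is defined,
the proof uses only elementary linear algebra and linear differential
equations. For a fixed digraph with a spanning tree rooted at the leader, it
yields exponential convergence for all positive gains satisfying \eqref{gains}.

\end{document}
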